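\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt,parsep=0pt,leftmargin=*}

\newcommand{\Vt}{V_{\mathrm{tot}}}
\newcommand{\Dep}{\mathrm{Dep}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Looking Back from the Trap: A Short Convergence Proof\\
for the All-Miss Fluid FIFO Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an LLM server loses its prefix cache, every turn of an agent's session is recomputed and the backlog can keep growing.
Valse and Jannesari model this state as a single-server fluid FIFO queue with a constant arrival rate, boundedly many turns
per session, positive turn costs and no delay between turns. Their main theorem says that at load above one every initial
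backlog approaches the same self-similar regime, with an exact virtual origin and a geometric relative transient. We prove the
whole theorem by a shorter and more elementary route. Let $g(t)$ be the time at which the work served at time $t$ joined the
queue. For large $t$ its iterates satisfy $\sum_k a_kg^k(t)=t-\mathrm{const}$ with positive weights $a_k$, and a short
$\limsup$ argument shows that $g(t)/t$ then converges. This replaces the forced renewal recursion, the generating-function
estimates and the uniformity over orbits in the original proof. The transient comes from the same equation, by the original
recurrence argument. The $\limsup$ argument tolerates errors of size $o(t)$, so it also gives the growth rates and the turn mix,
almost surely, for the corresponding overloaded queue with Poisson arrivals. The results concern these two models, not a real engine.
\end{abstract}

\section{Introduction}\label{sec:intro}

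An LLM agent talks to its server in turns, and a turn is cheap if the server has kept the session's context. In a long queue the
context is evicted before it is needed again. Each turn then pays its full cost, which keeps the queue long. Valse and
Jannesari~\cite{vj} call this state the trap and describe it by a fluid queue, their model~F. Their Theorem~1 shows that in
overload one number $z>1$ governs the long run, whatever the initial backlog: it fixes the growth of the waiting time and of the
population, the completion rate and the mix of turns in the queue.

\paragraph{The question.} How much analysis does this convergence need? The proof in~\cite{vj}, the only one we know, follows the
queue forward, one cycle at a time. It derives a recursion for the cycle lengths with a forcing term from the initial state, and
proves a renewal lemma by generating functions, partial fractions and Cauchy's estimates. It then makes the error uniform over
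all starting points, so as to pass from cycles to continuous time. We look backward instead and ask when the work now in service
joined the queue. None of those steps is then needed.

\paragraph{Contributions.}
\begin{enumerate}[(1)]
\item \textbf{A short proof of the whole theorem} (\S\ref{sec:trap}, Appendix~\ref{app:proofs}). In model~F at load above one, a
change of variables turns the dynamics into a single equation for the joining time $g$ (Lemma~\ref{lem:equation}). Comparing that
equation at $t$ and at $g(t)$ shows that $g(t)/t\to1/z$ (Lemma~\ref{lem:slope}). Every limit in Theorem~\ref{thm:trap} is read
off from this one, and the error terms come from the same equation. No outside result is used in the proof. The equation,
restricted to orbits, and its use for the error terms are from~\cite{vj}; our step is to obtain convergence directly from it.
\item \textbf{The same limits without the fluid} (\S\ref{sec:discrete}). Lemma~\ref{lem:slope} needs neither continuity nor an
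exact equation. It therefore applies to sample paths of the overloaded all-miss queue with Poisson arrivals, bounded i.i.d.\ turn
counts, fixed turn costs and immediate re-entry (Corollary~\ref{cor:discrete}).
\end{enumerate}

\section{Model F: one equation for the trap}\label{sec:trap}

\paragraph{Model F.} Sessions arrive at rate $\lambda>0$, and each has $T\le K$ turns. Put $G_k=\Pr(T\ge k)$ and assume $G_K>0$.
Turn $k$ needs $c_k>0$ units of work. When it ends, the session either leaves or sends turn $k+1$ straight to the back of the
queue. Sums over $k$ run from $1$ to $K$. Write
\[
a_k=\lambda c_kG_k,\qquad \rho=\sum_ka_k .
\]
Let $\pi_k(t)$ be the turn-$k$ mass pending at time $t$, and let $C_k(t)$ be the turn-$k$ mass completed in $[0,t]$. Each $C_k$ is
continuous and non-decreasing, with $C_k(0)=0$; we also set $C_0(t)=\lambda t$ and $G_0=1$. The pending work is
$V=\sum_kc_k\pi_k$, so a request that joins at $t$ completes at $f(t)=t+V(t)$. The initial masses $\pi_k(0)\ge0$ are arbitrary
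subject to $V(0)>0$, and they may be served in any order. A \emph{solution} satisfies, for $1\le k\le K$,
\begin{align}
\pi_k(t)&=\pi_k(0)+\frac{G_k}{G_{k-1}}\,C_{k-1}(t)-C_k(t) &&\text{(mass balance)},\label{eq:balance}\\
\textstyle\sum_kc_kC_k(t)&=t &&\text{(unit service rate)},\label{eq:work}\\
C_k(f(t))&=C_k(t)+\pi_k(t) &&\text{(FIFO)}\label{eq:fifo}
\end{align}
on an interval $[0,\tau)$ on which $V>0$, where either $\tau=\infty$ or $V(t)\to0$ as $t\uparrow\tau$. These are the equations
of~\cite[Appendix~A]{vj} with the joining processes substituted. Eq.~\eqref{eq:fifo} says that the mass served in the
\emph{cycle} $(t,f(t)]$ is the mass pending at $t$; in particular $\pi_k\ge0$.

The number of sessions present, the number departed and the remaining work including future turns are
\[
N=\sum_k\pi_k,\qquad \Dep=\sum_k\frac{\Pr(T=k)}{G_k}\,C_k,\qquad \Vt=\sum_k c_kG_k\sum_{j\le k}\frac{\pi_j}{G_j}.
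\]
Superscripts on $f$ and $g$ denote iterates, and an \emph{orbit} is a sequence $u_n=f^n(u_0)$ with $u_0\ge0$. We assume $\rho>1$
throughout. The function $\sum_ka_kx^{-k}$ decreases strictly from $\rho$ to $0$ on $[1,\infty)$, so there is exactly one $z>1$ with
\[
\sum_ka_kz^{-k}=1 .
\]

\begin{lemma}[the joining-time equation]\label{lem:equation}
For every solution of model~F with $\rho>1$ we have $\tau=\infty$ and $\Vt(t)=\Vt(0)+(\rho-1)t$. The map $f$ is an increasing
bijection from $[0,\infty)$ onto $[V(0),\infty)$. With $g=f^{-1}$, for all $t\ge f^K(0)$,
\begin{equation}\label{eq:main}
C_k(t)=\lambda G_k\,g^k(t)+\mathrm{const}\qquad\text{and}\qquad \sum_ka_k\,g^k(t)=t-\Vt(0).
\end{equation}
\end{lemma}

\begin{lemma}[the slope is forced]\label{lem:slope}
Let $a_1,\dots,a_K>0$ and $z>0$ satisfy $\sum_ka_kz^{-k}=1$. Let $g$ be any real function, defined for large $t$, such that
$g(t)\le t$, $g(t)\to\infty$ and
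\begin{equation}\label{eq:approx}
\sum_ka_k\,g^k(t)=t+o(t)\qquad(t\to\infty).
\end{equation}
Then $g(t)/t\to1/z$.
\end{lemma}

\begin{theorem}[Valse and Jannesari {\cite[Theorem~1]{vj}}]\label{thm:trap}
Take any solution of model~F with $\rho>1$, and put $\gamma=z-1$.
\begin{enumerate}[(a)]
\item As $t\to\infty$,
\[
\frac{V(t)}t\to\gamma,\qquad \frac{N(t)}t\to\lambda\bigl(1-E[z^{-T}]\bigr),\qquad \frac{\Dep(t)}t\to\lambda E[z^{-T}].
\]
The share of turn $k$, both in the mass pending at $t$ and in the mass served during $(t,f(t)]$, tends to
$G_kz^{-k}/\sum_jG_jz^{-j}$.
\item Put $u^*=\Vt(0)/(\rho-1)$. Let $r$ be the largest modulus of a root other than $z$ of
$\chi(x)=x^K-\sum_ka_kx^{K-k}$, with $r=0$ if $K=1$. Every orbit has a constant $B$ such that, for every $s=r+\epsilon>r$,
\[
u_n+u^*=Bz^n+O(s^n),\qquad
V(u_n)=\gamma\,(u_n+u^*)+O(s^n)=\frac{\gamma}{\rho-1}\,\Vt(u_n)+O(s^n).
\]
The errors are thus $O((s/z)^n)$ relative to $z^n$, and they tend to $0$ if $r<1$. Moreover $r<z$ and $B>0$. A session with $m$
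turns that arrives at time $u$ leaves at $f^m(u)$, and $f^m(u)+u^*=z^m(u+u^*)(1+o(1))$ as $u\to\infty$.
\end{enumerate}
\end{theorem}

\noindent The inequalities $r<z$ and $B>0$ are implicit in~\cite{vj}; we state them because they make the transient negligible.

\paragraph{Proof idea.} The session that completes turn $k$ at time $t$ sent that turn at $g(t)$, sent the previous one at $g^2(t)$,
and arrived at $g^k(t)$. Adding up the work done so far gives Eq.~\eqref{eq:main}. Now take times $t$ at which $g(t)/t$ is close
to its $\limsup$ $L$. The equation makes the shortfall $Lt-g(t)$ a positive combination of the shortfalls at
$g(t),\dots,g^K(t)$, and none of these can be appreciably negative. So they all vanish to first order, $g^k(t)\approx L^kt$, and
the equation reads $\sum_ka_kL^k=1$. The $\liminf$ solves the same equation, which has only one positive root.
Appendix~\ref{app:proofs} has the full proofs.

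\paragraph{What is new.} Along an orbit, the second identity of Eq.~\eqref{eq:main} is the exact identity of~\cite[Lemma~1]{vj},
credited there to a referee. It is used there only for part~(b), and our argument for the error terms in~(b) is that one, written
out. What we add is that the same identity, read as an equation for $g$, gives part~(a) through Lemma~\ref{lem:slope}. The whole
renewal analysis can then be dropped (Table~\ref{tab:compare}). One could instead apply the Perron--Frobenius theorem to the
cycle map, or make the constants in~(b) uniform in $u_0$. Both routes still need a spectral gap and a passage from orbits to all
times. Our proof of~(a) uses no orbit and no complex root.

\begin{table}[ht]
\centering\small
\caption{What the two proofs of Theorem~\ref{thm:trap} use.}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{7.2cm}>{\raggedright\arraybackslash}p{4.6cm}@{}}
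\toprule
Step & In~\cite{vj} & Here\\
\midrule
From queue to equation & forced recursion for the cycles in~(a); a second identity in~(b) & one identity for both parts\\
\addlinespace
Convergence in~(a) & tilting, generating functions, location of roots, partial fractions, Cauchy's estimates & $\limsup$ and $\liminf$ of $g(t)/t$\\
\addlinespace
From orbits to all times & a positive continuous limit, uniform errors, summation of cycles & not needed\\
\addlinespace
Error terms in~(b) & a linear recurrence & the same recurrence\\
\bottomrule
\end{tabular}
\end{table}

\section{The law on the discrete queue}\label{sec:discrete}

Lemma~\ref{lem:slope} allows exactly the error that the strong law of large numbers leaves. This gives a version of part~(a) for
individual requests, which the proof of Theorem~\ref{thm:trap} does not use.

\begin{corollary}[Poisson arrivals]\label{cor:discrete}
Let sessions arrive as a Poisson process of rate $\lambda$, with i.i.d.\ turn counts distributed as $T\le K$ and independent of
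the arrivals. One server takes requests one at a time in FIFO order and never idles while a request is pending. Turn $k$ takes time
$c_k$, and a session's next turn joins the queue as soon as the previous one ends. If $\rho>1$, then from any finite initial state
the conclusions of Theorem~\ref{thm:trap}(a) hold almost surely, with counts in place of masses.
\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{The trap and overloaded queues.} Model~F and Theorem~\ref{thm:trap} are due to Valse and Jannesari~\cite{vj}. As they
explain, the limiting regime is the one-station case of the steady solutions of Khanin et al.~\cite{khanin}. A later paper by Valse,
Samani and Jannesari~\cite{vsj} studies a stochastic model with a cache and tool waits. It shows that above the all-miss capacity
hits eventually stop and the queue grows at least linearly; its main theorems do not give the limits of
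Theorem~\ref{thm:trap}. Overloaded polling systems have been analysed with multitype branching processes~\cite{polling}, which
would be the customary tool for Corollary~\ref{cor:discrete}. We make no claim of priority for that corollary.

\paragraph{Extremal sequences.} The device in Lemma~\ref{lem:slope} is classical: where a positive average attains its $\limsup$,
so does every term of the average. Erd\H{o}s, Feller and Pollard~\cite{efp} used it in their elementary proof of the renewal theorem.
We borrow the device and not the theorem. We apply it to the ratio $g(t)/t$ on the whole half-line, where Eq.~\eqref{eq:approx}
itself identifies the limit.

\paragraph{Equations of linear iteration.} After time is shifted by $u^*$, Eq.~\eqref{eq:main} takes the form
$\sum_ka_kg^k(t)=t$. Jarczyk~\cite{jarczyk} determined the self-maps of subsets of $(0,\infty)$ that satisfy such an equation;
see also Tabor and Tabor~\cite{tabor}. Our equation holds only for large $t$, on a half-line that $g$ does not map into itself, so
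$g$ need not be linear. Limiting slopes are also studied for nested integer recurrences of Hofstadter type, where Celaya and
Ruskey~\cite{celaya} use Perron--Frobenius theory.

\section{Limitations}\label{sec:limits}

\paragraph{The proof.} Lemma~\ref{lem:slope} gives no rate of convergence. The rate in Theorem~\ref{thm:trap}(b) needs the exact
equation, so Corollary~\ref{cor:discrete} has no counterpart of it. We treat only $\rho>1$. The cycle recursion of~\cite{vj} also
serves there for $\rho\le1$, and we do not reprove those results or the theorem on the youth premium.

\paragraph{The models.} Both models assume that every turn misses, that turn counts are bounded and that tools take no time. We
prove nothing about how an engine enters the trap or how closely it follows either model.

\section{Conclusion}\label{sec:conclusion}

In overloaded model~F, FIFO and the unit service rate express the current time as a constant plus a positive combination of the
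iterates of the joining time. Positivity leaves that function only one possible slope, $1/z$. The growth rates and the turn mix
follow from the slope, and the virtual origin and the transient follow from the same equation along an orbit.

\appendix
\section{Model F: proofs and remarks}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:equation}]
For $0\le k\le K$ put
\[
A_k(t)=t-\sum_{j=1}^k\frac{\pi_j(t)}{\lambda G_j}=A_k(0)+\frac{C_k(t)}{\lambda G_k}.
\]
The second form is Eq.~\eqref{eq:balance}, divided by $\lambda G_k$ and telescoped. The definition of $\Vt$ becomes
$\Vt(t)=\sum_ka_k(t-A_k(t))$, and Eqs.~\eqref{eq:work} and~\eqref{eq:fifo} become
\[
\sum_ka_kA_k(t)=t-\Vt(0),\qquad A_k(f(t))=A_{k-1}(t).
\]
Hence $\Vt(t)=\Vt(0)+(\rho-1)t$. Since $V\to0$ would force every $\pi_k\to0$, and so $\Vt\to0$, we have $\tau=\infty$.

The map $f$ is continuous, and it is injective because $A_1(f(t))=t$. As $f(0)=V(0)$ and $f(t)>t$, it is an increasing bijection
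onto $[V(0),\infty)$. Finally $A_k(f^k(t))=A_0(t)=t$, so $A_k=g^k$ on $[f^k(0),\infty)$. This gives both identities in
Eq.~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $L=\limsup g(t)/t$ and $d(t)=Lt-g(t)$, or let $L=\liminf g(t)/t$ and $d(t)=g(t)-Lt$. In either case $0\le L\le1$ and
$\liminf d(t)/t=0$. Choose $t_i\to\infty$ with $d(t_i)=o(t_i)$. Subtracting Eq.~\eqref{eq:approx} at $g(t)$ from $L$ times
Eq.~\eqref{eq:approx} at $t$ gives
\[
\sum_ka_k\,d(g^k(t))=d(t)+o(t).
\]
Every term on the left is at least $-o(t)$, because $g^k(t)\to\infty$ and $g^k(t)\le t$. At $t=t_i$ their sum is $o(t_i)$, so each
of them is $o(t_i)$. Thus $g^{k+1}(t_i)=Lg^k(t_i)+o(t_i)$ for $0\le k\le K$, and so $g^k(t_i)/t_i\to L^k$. Now
Eq.~\eqref{eq:approx} gives $\sum_ka_kL^k=1$, whose only nonnegative solution is $L=1/z$. The $\limsup$ and the $\liminf$
therefore both equal $1/z$.
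\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
\emph{(a).} By Lemma~\ref{lem:equation}, $g=f^{-1}$ meets the hypotheses of Lemma~\ref{lem:slope}. So $g^k(t)/t\to z^{-k}$, and
Eqs.~\eqref{eq:main} and~\eqref{eq:balance} give
\begin{equation}\label{eq:limits}
\frac{C_k(t)}t\to\lambda G_kz^{-k},\qquad \frac{\pi_k(t)}t\to\lambda G_k(z^{1-k}-z^{-k})=\gamma\lambda G_kz^{-k}.
\end{equation}
The second limit gives the mix of the pending mass, which by Eq.~\eqref{eq:fifo} is also the mass served in the next cycle. It also
gives $V(t)/t\to\gamma\sum_ka_kz^{-k}=\gamma$. The first limit gives $\Dep(t)/t\to\lambda\sum_k\Pr(T=k)z^{-k}$. Summing
Eq.~\eqref{eq:balance} over $k$ gives $N(t)=N(0)+\lambda t-\Dep(t)$, and hence the limit of $N(t)/t$.

\emph{(b).} Each turn joins when the previous one completes, so a session with $m$ turns that arrives at $u$ leaves at $f^m(u)$.
By~(a), $f(u)/u\to z$, so $f^m(u)/u\to z^m$. This is the last claim.

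Put $w_n=u_n+u^*$. Eq.~\eqref{eq:main} at $t=u_{n+K}$ reads $w_{n+K}=\sum_ka_kw_{n+K-k}$, that is, $\chi(S)w=0$ for the shift
$(Sw)_n=w_{n+1}$. Write $\chi(x)=(x-z)Q(x)$. Then $Q(z)=\chi'(z)=\sum_kka_kz^{K-k-1}>0$, so all roots of $Q$ have modulus at most
$r$. Since $(S-z)Q(S)w=0$, we have $(Q(S)w)_n=BQ(z)z^n$ for some constant $B$. Therefore $y_n=w_n-Bz^n$ satisfies $Q(S)y=0$.

If $|\zeta|<s$ and a sequence $v$ has $v_{n+1}-\zeta v_n=O(s^n)$, then
\[
v_n=\zeta^nv_0+\sum_{j<n}\zeta^{n-1-j}(v_{j+1}-\zeta v_j)=O(s^n).
\]
Removing the linear factors of $Q(S)$ one at a time in this way gives $y_n=O(s^n)$. The two formulas for $V(u_n)$ follow from
\[
V(u_n)-\gamma w_n=w_{n+1}-zw_n=y_{n+1}-zy_n,\qquad \Vt(u_n)=(\rho-1)w_n .
\]

It remains to check $r<z$ and $B>0$. If $\chi(\zeta)=0$ and $|\zeta|\ge z$, then $\sum_ka_k(z^{-k}-\operatorname{Re}\zeta^{-k})=0$
is a sum of nonnegative terms. The term $k=1$ must vanish, which forces $\zeta=z$; so $r<z$. With $\beta=\min_{n<K}w_nz^{-n}>0$,
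the recurrence gives $w_n\ge\beta z^n$ for all $n$ by induction, so $B=\lim w_nz^{-n}\ge\beta$.
\end{proof}

\noindent This completes the proof of the main theorem.

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
All statements hold almost surely. Let $J_k(t)$ and $C_k(t)$ count the turn-$k$ requests that have joined and completed by time $t$.
We leave out the initial sessions, which changes every count by $O(1)$. By induction on $k$, sessions complete turn $k$ in their
order of arrival. Since $C_k(t)\le t/c_k$, the strong law gives
\[
J_k(t)=\frac{G_k}{G_{k-1}}\,C_{k-1}(t)+o(t),\qquad\text{where again } C_0(t)=\lambda t .
\]
The sessions that arrive by time $t$ bring total work $\rho t+o(t)$, which exceeds $t$ for large $t$. So the server is busy from
some time on, and $\sum_kc_kC_k(t)=t+O(1)$.

For large $t$ let $g(t)\le t$ be the joining time of the request in service. Only finitely many requests join in any bounded
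interval, so $g(t)\to\infty$. By time $t$, every request that joined before $g(t)$ has completed, and none that joined after $g(t)$
has. At most two requests join at any one instant, so $C_k(t)=J_k(g(t))+O(1)$. Induction on $k$ now gives
$C_k(t)=\lambda G_kg^k(t)+o(t)$, and Eq.~\eqref{eq:approx} follows. Lemma~\ref{lem:slope} and $\pi_k=J_k-C_k+O(1)$ yield
Eq.~\eqref{eq:limits}. The requests completed in $(t,t+V(t)]$ are those pending at $t$, and the formulas for $V$, $\Dep$ and $N$
hold up to $o(t)$. The conclusions follow as in the proof of Theorem~\ref{thm:trap}(a).
\end{proof}

\paragraph{Remark (solutions exist).} Our proof applies to every solution, so it does not use existence or uniqueness. For
completeness we recall the construction of~\cite{vj}, for $\rho>1$. Put $b_0=0$ and $b_1=V(0)$. The initial service order
prescribes non-decreasing functions $C_k$ on $[0,b_1]$ that satisfy Eq.~\eqref{eq:work} and end at $C_k(b_1)=\pi_k(0)$. Suppose the
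$C_k$ are known on $[0,b_n]$, are non-decreasing and satisfy Eq.~\eqref{eq:work}, which makes them Lipschitz. On that interval
\[
f(t)=V(0)+\sum_kc_k\frac{G_k}{G_{k-1}}\,C_{k-1}(t)
\]
is continuous and strictly increasing; put $b_{n+1}=f(b_n)$. Eqs.~\eqref{eq:balance} and~\eqref{eq:fifo} force
$C_k(f(t))=\pi_k(0)+(G_k/G_{k-1})C_{k-1}(t)$. This extends the $C_k$ to $[b_n,b_{n+1}]$ in exactly one way, and the extension is
non-decreasing and satisfies Eq.~\eqref{eq:work}. The computation of $\Vt$ in Lemma~\ref{lem:equation} applies at each stage, so
$V\ge\eta\Vt\ge\eta\Vt(0)$ with $\eta=\min_kc_kG_k/\sum_{j\ge k}c_jG_j>0$. Hence $b_{n+1}-b_n=V(b_n)\ge\eta\Vt(0)$, and the
construction covers $[0,\infty)$.

\end{document}
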